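\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Den}{\mathcal{D}}
\newcommand{\Pos}{\mathcal{P}}

\title{R\'enyi divergence inequalities and decomposition rules\\ via the scalar H\"older inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McKinlay's general bipartite divergence inequality, and the decomposition rules for mutual information that follow from it, compare sandwiched R\'enyi quantities on finite-dimensional systems at orders related by $\frac{\alpha}{\alpha-1}=\frac{\beta}{\beta-1}+\frac{\gamma}{\gamma-1}$. They were proved by complex interpolation of Schatten norms and a case analysis of the orders. We show that the inequality is H\"older's inequality for one finite probability distribution, followed by a supremum. The proof is self-contained and needs only the spectral theorem and convexity of the exponential function. It treats both directions at once, and it replaces the hypothesis $\alpha,\beta\geq\frac12$ by $\alpha,\beta>0$.
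\end{abstract}

\section*{Introduction}

The von Neumann mutual information decomposes as $I(A:B)=H(B)-H(B|A)$. For the quantities built from the sandwiched R\'enyi divergence \cite{MDSFT,WWY} this identity fails. McKinlay and Tomamichel \cite{MT} found that it survives as an inequality between three different orders, and used it to derive information exclusion relations. Their work follows Dupuis' chain rules for conditional entropy \cite{Dup}, which involve the same relation between the orders.

McKinlay's thesis \cite{McK} traces the decomposition rules \cite[Theorem~3.3]{McK} to a general bipartite divergence inequality \cite[Theorem~3.1]{McK}. These two statements are our subject. The proof in \cite{McK} extends Beigi's three-line theorem \cite{Bei} to weighted norms of rectangular matrices, applies it in three arrangements, and sorts the orders into six cases. The proof in \cite{MT} also interpolates three times, and uses the duality of R\'enyi mutual information \cite{HT}. The two methods reach different ranges of orders, and \cite{McK} asks why.

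\medskip
We give a proof that involves no interpolation, duality or inequality for matrix norms. The sandwiched divergence $D_\alpha(\rho\|\omega)$ is a supremum, over an auxiliary state, of logarithms of classical power means. The underlying probability distribution does not depend on $\alpha$, and depends on $\omega$ only through an eigenbasis. The two reference operators in McKinlay's inequality, $\id_A\otimes\tau_B$ and $\sigma_A\otimes\tau_B$, share an eigenbasis. For a fixed auxiliary state, all three terms therefore come from \emph{the same} distribution, and the inequality between them is H\"older's.

This proves both statements for all $\alpha,\beta>0$ and all the values of $\gamma$ allowed in \cite{McK}, subject to the relation between the orders. In particular, the lower bounds of $\frac12$ in the two earlier proofs come from the methods. At the degenerate point $\beta=\gamma=1$ the direction of the inequality has to be read from $\alpha$; see Remark~\ref{rem:compare}.

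\medskip
Section~\ref{sec:bg} recalls the definitions and the related work. Section~\ref{sec:frame} proves the scalar inequality and the variational formulas. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:disc} discusses their scope.

\section*{Notation and nomenclature}

All Hilbert spaces are finite-dimensional. Logarithms are natural; another base only rescales every entropic quantity.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline\hline
$\Pos(A)$, $\Pos^*(A)$ & Positive semi-definite and positive definite operators on $A$\\ \hline
$\Den(A)$, $\Den^*(A)$ & Their elements of trace one\\ \hline
$\omega\gg\rho$ & $\ker\omega\subseteq\ker\rho$\\ \hline
$\|X\|_p$ & $(\tr X^p)^{1/p}$ for $X\geq0$; the largest eigenvalue if $p=\infty$\\ \hline
$a,\ b,\ c$ & $1-1/\alpha,\ \ 1-1/\beta,\ \ 1-1/\gamma$\\ \hline
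\end{tabular}
\end{center}

The order $\gamma=0$ is a one-sided limit: $c=-\infty$ for $\gamma=0^+$ and $c=+\infty$ for $\gamma=0^-$. When we write $\gamma\in[0,\infty]$, the endpoint $0$ means $0^+$.

\section{Background and current literature}\label{sec:bg}

\subsection{R\'enyi divergence and related quantities}

Let $\rho$ be a state, $\omega\geq0$ and $\alpha\in(0,\infty]$. The sandwiched divergence is
\begin{equation}\label{eq:def}
D_\alpha(\rho\|\omega)=\frac1a\log\big\|\rho^{1/2}\omega^{-a}\rho^{1/2}\big\|_\alpha\quad(\alpha\neq1),
\qquad D_1(\rho\|\omega)=\tr\rho(\log\rho-\log\omega).
\end{equation}
Functions of $\omega$ are taken on its support. The value is $+\infty$ if $\rho\omega=0$, or if $\alpha\geq1$ and $\omega\not\gg\rho$. This agrees with the usual definition, since $\rho^{1/2}\omega^{-a}\rho^{1/2}$ and $\omega^{-a/2}\rho\,\omega^{-a/2}$ have the same non-zero eigenvalues.

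The R\'enyi entropy is $H_\alpha(\rho)=-D_\alpha(\rho\|\id)$, with $H_0(\rho)=\log\operatorname{rank}\rho$. The generalised conditional entropy and mutual information are
\[
H_\alpha(\rho_{AB}\|\tau_A)=-D_\alpha(\rho_{AB}\|\tau_A\otimes\id_B),\qquad
I_\alpha(\rho_{AB}\|\tau_A)=\inf_{\sigma_B\in\Den(B)}D_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B),
\]
and likewise with $A$ and $B$ exchanged. We also write $H^\uparrow_\alpha(A|B)_\rho=-I_\alpha(\rho_{AB}\|\id_A)$.

Singular operators are handled by a standard limit. If $\nu\geq0$ commutes with $\omega$, then
\begin{equation}\label{eq:cont}
\lim_{\varepsilon\downarrow0}D_\alpha(\rho\|\omega+\varepsilon\nu)=D_\alpha(\rho\|\omega)\quad\text{in }(-\infty,\infty].
\end{equation}
For $\alpha<1$ this is continuity of the positive power $\omega^{-a}$. For $\alpha\geq1$, expand in a common eigenbasis of $\omega$ and $\nu$. Only the vectors outside $\ker\rho$ contribute to \eqref{eq:def}. If none of them lies in $\ker\omega$, every term converges. Otherwise both sides of \eqref{eq:cont} are $+\infty$.

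\subsection{Related work}

The closest precedent for our method is the proof by M\"uller-Lennert, Dupuis, Szehr, Fehr and Tomamichel that $D_\alpha$ increases with $\alpha$ \cite[Theorem~7]{MDSFT}. They fix the auxiliary state in a variational formula and apply Jensen's inequality. Lemmas~\ref{lem:ent} and~\ref{lem:div} below are their variational formulas, written in coordinates. The same formulas are used in \cite{MT,McK} to set up the interpolation.

The distributions in those two lemmas are of the kind introduced by Nussbaum and Szko{\l}a \cite{NS}. Lemma~\ref{lem:holder} is H\"older's inequality together with its reverse form \cite{HLP}. Using it to compare classical R\'enyi divergences of different orders is well known, for example from Mironov's weak triangle inequality \cite{Mir}. Our contribution is the observation that these ingredients already prove the quantum inequalities of \cite{MT,McK}.

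Later work on the related chain rules uses heavier tools. Beigi and Goodarzi \cite{BG} reprove Dupuis' rules through Pisier's operator-valued Schatten spaces. Rubboli, Goodarzi and Tomamichel \cite{RGT} extend them to a three-parameter family of conditional entropies, in a development that draws on complex interpolation and pinching.

\section{H\"older framework}\label{sec:frame}

\subsection{The scalar inequality}

For a real random variable $U$ on a finite probability space, put
\[
K_r(U)=\frac1r\log\E\,e^{rU},\qquad K_0(U)=\E\,U,\qquad K_{+\infty}(U)=\max U,\qquad K_{-\infty}(U)=\min U.
\]
Outcomes of probability zero are always discarded. The function $r\mapsto K_r(U)$ is continuous on $[-\infty,\infty]$, and $K_r(U+t)=K_r(U)+t$ for constants $t$.

\begin{lemma}[H\"older]\label{lem:holder}
Let $a,b\in\mathbb{R}$ and $c\in[-\infty,\infty]$ satisfy $a(b+c)=bc$, read as $a=b$ if $c$ is infinite. If $b+c>0$, then
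\begin{equation}\label{eq:holder}
K_a(U+V)\leq K_b(U)+K_c(V).
\end{equation}
If $b+c<0$, the reverse inequality holds. If $b=c=0$, then \eqref{eq:holder} holds for $a\leq0$ and its reverse for $a\geq0$.
\end{lemma}

\begin{proof}
Let $b+c\neq0$. By continuity we may assume that $b$ and $c$ are finite and non-zero. After subtracting constants, $K_b(U)=K_c(V)=0$. Put $\theta=a/b$, so that $1-\theta=a/c$ and $\theta(1-\theta)=a/(b+c)$. A convex function lies below a secant line between the two points of intersection, and above it elsewhere. Hence, whatever the value of $\theta$,
\[
\theta(1-\theta)\left[\theta e^{bU}+(1-\theta)e^{cV}-e^{a(U+V)}\right]\geq0 .
\]
Taking expectations gives $\frac{a}{b+c}\left[1-e^{aK_a(U+V)}\right]\geq0$. Since $1-e^x$ has the sign of $-x$, this says that $(b+c)K_a(U+V)\leq0$, as required.

If $b=c=0$, the claim is Jensen's inequality $aK_a(U+V)\geq a\,\E(U+V)$.
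\end{proof}

\subsection{Entropy and divergence as suprema of means}

For a state $\rho$ and an operator $\sigma>0$, let $S$ be the outcome of measuring the observable $\sigma$ on $\rho$. Put $L_c(\rho,\sigma)=K_c(\log S)$. For finite $c\neq0$ and $\gamma'=1/c$ this is
\[
L_c(\rho,\sigma)=\frac1c\log\tr\rho\sigma^{c}=\log\big(\tr\rho\sigma^{1/\gamma'}\big)^{\gamma'},
\]
the correction term in \cite[Theorem~3.1]{McK}.

\begin{lemma}\label{lem:ent}
For $\rho\in\Den(A)$ and $\gamma\in[0,\infty]$, we have $\displaystyle\sup_{\sigma\in\Den^*(A)}L_c(\rho,\sigma)=-H_\gamma(\rho)$.
\end{lemma}

\begin{proof}
For $\gamma=\infty$ this says that $\sup_\sigma\tr\rho\sigma$ is the largest eigenvalue of $\rho$. Let $0<\gamma<\infty$, and diagonalise $\rho=\sum_ip_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_js_j|f_j\rangle\langle f_j|$. Under the distribution $p_i|\langle e_i|f_j\rangle|^2$ on pairs $(i,j)$,
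\[
K_c(\log s_j)=L_c(\rho,\sigma),\qquad K_1\big(\log(s_j/p_i)\big)\leq\log\tr\sigma=0,\qquad K_{\gamma-1}(\log p_i)=-H_\gamma(\rho).
\]
Lemma~\ref{lem:holder} with exponents $(c,1,\gamma-1)$ gives $L_c(\rho,\sigma)\leq-H_\gamma(\rho)$. Letting $\gamma\downarrow0$ gives the same bound at $\gamma=0$.

Conversely, let full-rank states $\sigma$, diagonal in the basis $\{e_i\}$, tend to $\rho^\gamma/\tr\rho^\gamma$. Here $\rho^0$ is the support projector. For $\gamma=0$ we get $L_c(\rho,\sigma)\to-\log\operatorname{rank}\rho$. For $\gamma>0$ we have $\gamma c=\gamma-1$, so
\[
L_c(\rho,\sigma)\to\gamma K_{\gamma-1}(\log p_i)-\log\tr\rho^\gamma=-\gamma H_\gamma(\rho)-(1-\gamma)H_\gamma(\rho)=-H_\gamma(\rho).\qedhere
\]
\end{proof}

Now fix a state $\rho$ and an orthonormal basis $\{e_i\}$. For each full-rank state $\eta$ on the same space, choose a diagonalisation $\eta=\sum_j\eta_j|f_j\rangle\langle f_j|$ and define
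\begin{equation}\label{eq:P}
P_\eta(i,j)=\big|\langle e_i|\rho^{1/2}|f_j\rangle\big|^2 .
\end{equation}
This is a probability distribution, with marginals $\langle e_i|\rho|e_i\rangle$ and $\langle f_j|\rho|f_j\rangle$.

\begin{lemma}\label{lem:div}
For every $\alpha\in(0,\infty]$ and every $\omega=\sum_iw_i|e_i\rangle\langle e_i|>0$,
\[
D_\alpha(\rho\|\omega)=\sup_{\eta}K_a\Big(\log\frac{\eta_j}{w_i}\Big),
\]
where $K_a$ is computed under $P_\eta$.
\end{lemma}

\begin{proof}
Let $a\neq0$ and $X=\rho^{1/2}\omega^{-a}\rho^{1/2}$. Then $\sum_{i,j}P_\eta(i,j)(\eta_j/w_i)^a=\tr X\eta^a$, so the quantity to be maximised is $\frac1a\log\tr X+L_a(X/\tr X,\eta)$. By Lemma~\ref{lem:ent}, its supremum is
\[
\frac1a\log\tr X-H_\alpha(X/\tr X)=\frac1a\log\|X\|_\alpha=D_\alpha(\rho\|\omega).
\]
For $a=0$ the quantity is $L_0(\rho,\eta)-\tr\rho\log\omega$, with supremum $-H_1(\rho)-\tr\rho\log\omega=D_1(\rho\|\omega)$.
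\end{proof}

\section{R\'enyi entropy divergence inequalities}\label{sec:main}

\subsection{Main results}

The relation between the orders in \cite{McK} is $\alpha\beta\gamma-2\beta\gamma-\alpha+\beta+\gamma=0$. Dividing by $\alpha\beta\gamma$ turns it into
\begin{equation}\label{eq:rel}
a(b+c)=bc .
\end{equation}
We use this form, which also makes sense for infinite orders. At $\gamma=0^\pm$ both forms say that $\alpha=\beta$. Since $\frac1\beta+\frac1\gamma=2-(b+c)$, the two directions in Lemma~\ref{lem:holder} correspond to the conditions
\begin{itemize}
\item[(F)] $\frac1\beta+\frac1\gamma<2$, or else $\beta=\gamma=1$ and $\alpha\leq1$;
\item[(R)] $\frac1\beta+\frac1\gamma>2$, or else $\beta=\gamma=1$ and $\alpha\geq1$.
\end{itemize}
Every solution of \eqref{eq:rel} satisfies one of them, because $b+c=0$ forces $b=c=0$.

\begin{theorem}[General bipartite inequality]\label{thm:gen}
Let $\alpha,\beta\in(0,\infty]$ and $\gamma\in\mathbb{R}\cup\{\infty\}$ satisfy \eqref{eq:rel}. Let $\rho_{AB}\in\Den(AB)$, $\sigma_A\in\Pos^*(A)$ and $\tau_B\in\Pos(B)$. Under \textup{(F)},
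\begin{equation}\label{eq:gen}
-H_\alpha(\rho_{AB}\|\tau_B)\leq D_\beta(\rho_{AB}\|\sigma_A\otimes\tau_B)+L_c(\rho_A,\sigma_A).
\end{equation}
Under \textup{(R)}, the reverse inequality holds.
\end{theorem}

Optimising over $\sigma$ turns the last two terms into a mutual information and an entropy.

\begin{theorem}[Decomposition rules]\label{thm:dec}
Let $\alpha,\beta\in(0,\infty]$ and $\gamma\in[0,\infty]$ satisfy \eqref{eq:rel}. Let $\rho_{AB}\in\Den(AB)$ and $\tau_A\in\Pos(A)$. Under \textup{(F)},
\begin{equation}\label{eq:dec}
I_\beta(\rho_{AB}\|\tau_A)\geq H_\gamma(\rho_B)-H_\alpha(\rho_{AB}\|\tau_A).
\end{equation}
Under \textup{(R)}, the reverse inequality holds.
\end{theorem}

The special case $\tau_A=\id_A$ is the bipartite chain rule \cite[Theorem~3.4]{McK}.

\begin{corollary}
For orders as in Theorem~\ref{thm:dec}, $H_\alpha(\rho_{AB})\geq H^\uparrow_\beta(A|B)_\rho+H_\gamma(\rho_B)$ under \textup{(F)}, and the reverse inequality holds under \textup{(R)}.
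\end{corollary}

\begin{remark}\label{rem:compare}
Theorems~3.1 and~3.3 of \cite{McK} assume in addition that $\alpha,\beta\geq\frac12$, and impose a support condition. We need no support condition, since our inequalities hold in $(-\infty,\infty]$.

The two directions are stated there under $\frac1\beta+\frac1\gamma\leq2$ and $\frac1\beta+\frac1\gamma\geq2$. These agree with (F) and (R) except when $\beta=\gamma=1$ and $\alpha\neq1$. At that point a literal reading would assert both inequalities. With a trivial conditioning system this gives $H_\alpha(\rho)=H_1(\rho)$ for all $\rho$, which is false. The discussion after \cite[Remark~3.2]{McK} notes that the remaining order then decides the direction, and (F) and (R) make this explicit.
\end{remark}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Suppose first that $\tau_B>0$. Choose a product eigenbasis $\{e_i\}$, so that
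\[
(\sigma_A\otimes\id_B)e_i=s_ie_i,\qquad(\id_A\otimes\tau_B)e_i=t_ie_i .
\]
Fix $\eta\in\Den^*(AB)$, and let $P_\eta$ be the distribution \eqref{eq:P} for $\rho_{AB}$. Its first marginal is $\langle e_i|\rho_{AB}|e_i\rangle$, so $K_c(\log s_i)=L_c(\rho_A,\sigma_A)$ for every $\eta$. Under (F), Lemma~\ref{lem:holder} gives
\[
K_a\Big(\log\frac{\eta_j}{t_i}\Big)\leq K_b\Big(\log\frac{\eta_j}{s_it_i}\Big)+L_c(\rho_A,\sigma_A),
\]
and under (R) it gives the reverse. In either case, take the supremum over $\eta$ on both sides. By Lemma~\ref{lem:div}, the two means become $D_\alpha(\rho_{AB}\|\id_A\otimes\tau_B)$ and $D_\beta(\rho_{AB}\|\sigma_A\otimes\tau_B)$. This is the claim.

For singular $\tau_B$, apply the result to $\tau_B+\varepsilon\id_B$ and use \eqref{eq:cont}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
We use Theorem~\ref{thm:gen} with $A$ and $B$ exchanged. Let $\sigma_B\in\Den^*(B)$. Under (F), that theorem and Lemma~\ref{lem:ent} give
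\[
-H_\alpha(\rho_{AB}\|\tau_A)\leq D_\beta(\rho_{AB}\|\tau_A\otimes\sigma_B)-H_\gamma(\rho_B).
\]
Take the infimum over $\sigma_B$. Restricting to full-rank states does not change it: by \eqref{eq:cont}, any $\sigma_B\in\Den(B)$ can be replaced by the normalisation of $\sigma_B+\varepsilon\id_B$ with $\varepsilon\downarrow0$. This proves \eqref{eq:dec}.

Under (R), Theorem~\ref{thm:gen} and the definition of $I_\beta$ give
\[
-H_\alpha(\rho_{AB}\|\tau_A)\geq I_\beta(\rho_{AB}\|\tau_A)+L_c(\rho_B,\sigma_B).
\]
Take the supremum over $\sigma_B$ and apply Lemma~\ref{lem:ent}.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The range of the orders}

The thesis interpolates norms of index $2\alpha$ and $2\beta$, which requires $\alpha,\beta\geq\frac12$. The method of \cite{MT} interpolates a norm of index $2\gamma$ and uses duality at order $\beta$, which requires $\beta,\gamma\geq\frac12$ in our labelling. Lemma~\ref{lem:holder} allows arbitrary real exponents, so neither restriction arises here. Theorem~\ref{thm:dec} contains both ranges, apart from the limiting value $\alpha=0$ listed in \cite[Theorem~A.1]{McK}.

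The uncertainty relations in \cite{McK} also use data processing, which needs orders of at least $\frac12$. We claim no wider range for them.

\subsection{The role of commutativity}

The tensor product is used only to supply a common eigenbasis. For any commuting $\omega,\sigma>0$ on one system, and orders as in Theorem~\ref{thm:gen}, the same proof shows that
\[
D_\alpha(\rho\|\omega)\leq D_\beta(\rho\|\sigma\omega)+L_c(\rho,\sigma)
\]
under (F), and the reverse under (R). The state $\rho$ need not commute with either operator.

The thesis also rederives Dupuis' tripartite chain rules \cite{Dup}. Those involve reference operators $\sigma_{BC}$ and $\id_B\otimes\tau_C$ that need not commute, and we do not reprove them. They are not needed for any result above.

\end{document}
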